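# On the Optimal Regret of Exploratory Conservative Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the worst-case regret of Exploratory Conservative Policy Optimization (ECPO) over convex policy classes. For $T$ iterations and $n$ trajectories, Mei *et al.* [2019] proved the bound $4\sqrt{T\log n}$. Their analysis covers the limit in which the number $K$ of trajectories per gradient estimate is infinite. We show that the same algorithm with $K=2$ has regret at most $4T^{1/3}(\log n)^{2/3}$. If each sampled reward is first rounded at random to $0$ or $1$, the regret is at most $4\log n$ for every $T$ and every $K\ge2$. Both results allow a positive entropy bonus, and we prove matching lower bounds for arbitrary temperature schedules. Without rounding, no schedule improves on $\sqrt{T\log n}$ for any $K\ge 3$. The two faster rates extend to discounted Markov decision processes with convex constraints at each state.

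## 1 Introduction

Many policy optimization methods in reinforcement learning (RL) alternate between two steps. They reweight the trajectories of the current policy by reward, and then fit a new policy by maximum likelihood [Dayan and Hinton, 1997; Peters and Schaal, 2007; Abdolmaleki *et al.*, 2018]. The fit is a *mean seeking* KL projection, which is attractive because it is a supervised learning problem. However, exponential weights favor policies with variable rewards, and on a restricted policy class this preference can lead away from the optimum. A high temperature reduces the bias but slows learning.

Mei *et al.* [2019] introduced ECPO, a method of this kind with an entropy bonus. They proved regret at most $4\sqrt{T\log n}$ on convex policy classes, and monotonic improvement of a surrogate objective. The first rate is the one usually associated with adversarial rewards, although the reward here is fixed. Moreover, their analysis uses exactly normalized weights, whereas their algorithm normalizes within a group of $K$ sampled trajectories.

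In this paper, we analyze the algorithm for every group size and find three regimes.

| Rewards | Group size | Upper bound (Theorem 1) | Lower bound, any schedule (Theorem 2) |
|---|---|---|---|
| raw | $3\le K\le\infty$ | $4\sqrt{T\log n}$ | $\Omega(\sqrt{T\log n})$ |
| raw | $K=2$ | $4T^{1/3}(\log n)^{2/3}$ | $\Omega(T^{1/3}(\log n)^{2/3})$ |
| rounded | $2\le K\le\infty$ | $4\log n$ | $\Omega(\log n)$ |

The earlier theorem is the upper bound in the first row at $K=\infty$. The second row changes only the input parameters of the algorithm, and the third adds one coin flip per sample. The number of iterations needed for an $\epsilon$-optimal average policy falls from order $\epsilon^{-2}\log n$ to $\epsilon^{-3/2}\log n$ and $\epsilon^{-1}\log n$, respectively. Finally, we extend both faster rates to an actor-critic method whose policy class need not be convex in trajectory space.

### 1.1 Notation and Problem Setting

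There are $n\ge2$ trajectories $\rho$, with rewards $r(\rho)\in[0,1]$. For rewards in $[-1,1]$, as in Mei *et al.* [2019], rescaling doubles our bounds. A policy is a distribution over trajectories. The policy class $\Pi$ is a compact convex subset of the simplex, and every trajectory has positive probability under some member of $\Pi$. Write

$$J(\pi)=\mathbb E_{\rho\sim\pi}\,r(\rho),\qquad J^*=\max_{\pi\in\Pi}J(\pi),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\big(J^*-J(\pi_t)\big).$$

The initial policy $\pi_1\in\Pi$ satisfies

$$\pi(\rho)\le n\,\pi_1(\rho)\qquad\text{for all }\pi\in\Pi\text{ and all }\rho. \tag{1}$$

The uniform policy qualifies whenever it belongs to $\Pi$. Every class contains a policy satisfying Eq. (1): for each $\rho$ choose a member maximizing $\pi(\rho)$, and average these $n$ policies.

## 2 Lift and Project with Finite Groups

ECPO has a relative entropy temperature $\tau\ge0$ and an entropy temperature $\tau'\ge0$, not both zero. Set

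$$\beta=\frac1{\tau+\tau'},\qquad \lambda=\frac{\tau'}{\tau+\tau'}\in[0,1].$$

With the current policy $\pi_t$ held fixed, the inner loop of Algorithm 1 of Mei *et al.* [2019] repeatedly draws independent trajectories $\rho_1,\dots,\rho_K\sim\pi_t$. It then takes a descent step using

$$\hat g=-\sum_{k=1}^K\frac{e^{\omega_k}}{\sum_{j}e^{\omega_j}}\nabla_\theta\log\pi_\theta(\rho_k),\qquad \omega_k=\beta R_k-\lambda\log\pi_t(\rho_k), \tag{2}$$

where $R_k=r(\rho_k)$. To identify the objective of this loop, define

$$w_t(\rho)=\mathbb E\left[\frac{Ke^{\omega_1}}{\sum_je^{\omega_j}}\,\middle|\,\rho_1=\rho\right]. \tag{3}$$

**Proposition 1.** *The product $q_t=\pi_tw_t$ is a probability distribution, and $\mathbb E\,\hat g=\nabla_\theta D_{\mathrm{KL}}(q_t\|\pi_\theta)$.*

As in the original analysis, we assume that the inner problem is solved to optimality, and we measure regret on the projected policies. The iteration is therefore

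$$\textbf{(Lift)}\quad q_t=\pi_tw_t,\qquad\qquad \textbf{(Project)}\quad \pi_{t+1}=\operatorname*{arg\,min}_{\pi\in\Pi}D_{\mathrm{KL}}(q_t\|\pi). \tag{4}$$

By induction, all iterates have full support and each minimizer is unique.

We define the case $K=\infty$ by taking the limit in Eq. (3). This gives $q_t\propto\pi_t^{1-\lambda}e^{\beta r}$, the lift analyzed by Mei *et al.* [2019]. Their Lemma 1 describes Eq. (2) as unbiased for that lift, but self-normalized estimates are in general unbiased only in the limit [Owen, 2013].

## 3 Faster Rates for ECPO

### 3.1 Learning Algorithms

We consider two ways to supply the rewards in Eq. (2).

- **Raw rewards:** $R_k=r(\rho_k)$, as in the original algorithm.
- **Rounded rewards:** $R_k\sim\mathrm{Bernoulli}(r(\rho_k))$, independently for each sample.

Eqs. (3) and (4) and Proposition 1 apply to both. Regret is always measured with the true reward $r$.

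An expansion suggests why the group size matters. For raw rewards, $\tau'=0$ and $z=r-J(\pi_t)$,

$$w_t=1+\frac{K-1}{K}\,\beta z+\frac{(K-1)(K-2)}{2K^2}\,\beta^2\big(z^2-\mathbb E_{\pi_t}z^2\big)+O(\beta^3).$$

The quadratic term rewards variance, and it vanishes at $K=2$. Rounding removes every nonlinear term, because the expectation of any function of a Bernoulli variable is affine in its mean.

### 3.2 Analysis

Our main result gives the upper bounds. All proofs are in Appendix A.

**Theorem 1.** *For every compact convex class $\Pi$, the iteration in Eq. (4) satisfies the following.*

1. **(Pairs)** *Use raw rewards, $K=2$, $\tau+\tau'=(T/\log n)^{1/3}$ and $0\le\tau'\le(\tau+\tau')/(16T)$. Then*
$$\mathrm{Reg}_T\le4\,T^{1/3}(\log n)^{2/3}.$$

2. **(Rounding)** *Use rounded rewards, any $2\le K\le\infty$, any constant $\beta>0$ and any $\lambda_t\in[0,1]$. Then, for every $T$,*
$$\mathrm{Reg}_T\le\frac{1+e^\beta\sum_{t\le T}\lambda_t}{(1-1/K)(1-e^{-\beta})}\,\log n.$$
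*In particular, $\tau_t+\tau'_t=1$ and $\tau'_t=1/(20t^2)$ give $\mathrm{Reg}_T\le4\log n$.*

3. **(Larger Groups)** *Use raw rewards, any $3\le K\le\infty$, $\tau+\tau'=\sqrt{T/\log n}$ and $0\le\tau'\le(\tau+\tau')/(16T)$. Then $\mathrm{Reg}_T\le4\sqrt{T\log n}$.*

The original proof tracks the divergence from an optimal policy $\pi^*$, and pays a stability term of order $\beta$ at every iteration. For parts 1 and 2 we instead track the divergence from a reward-weighted version of $\pi^*$, which usually lies outside $\Pi$. The stability term then disappears. What remains is the nonlinearity of the weights, which costs $O(\beta^2)$ per iteration for pairs and nothing after rounding. A separate inequality controls the entropy bonus uniformly in $K$, with no lower bound on $\pi_t(\rho)$.

None of the three rates can be improved by tuning.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge64$ and $T\ge\log n$. In each case below there are a reward $r$ and a convex class $\Pi$ containing the uniform policy $\pi_1$ such that the bound holds for every sequence $(\tau_t,\tau'_t,K_t)$, even one chosen with knowledge of $r$ and $\Pi$.*

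1. **(Pairs)** *With raw rewards and $2\le K_t\le\infty$, $\ \mathrm{Reg}_T\ge\frac1{60}T^{1/3}(\log n)^{2/3}$.*

2. **(Rounding)** *With $2\le K_t\le\infty$, $\ \mathrm{Reg}_T\ge\frac16\log n$. This holds for rounding, and for any rule that independently replaces each sampled reward by a bounded random variable whose law depends only on that reward and on $t$.*

3. **(Larger Groups)** *With raw rewards and $3\le K_t\le\infty$, $\ \mathrm{Reg}_T\ge c_0\sqrt{T\log n}$.*

The hard class consists of mixtures of a safe policy and a risky policy with lower mean reward. With raw rewards, low temperatures favor the risky policy, while high temperatures move toward the safe one only slowly. Part 3 shows that the original theorem is tight, up to a constant, for the lift it analyzes.

Rounding also replaces the surrogate in Theorem 2 of Mei *et al.* [2019] by the expected reward. The proof applies the argument of Dayan and Hinton [1997] to the finite-group weights. The gradient identity for binary rewards also appears in Hernandez *et al.* [2026].

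**Proposition 2.** *Use rounded rewards, $\tau'=0$ and $2\le K\le\infty$. The following hold for any differentiable parametrization with full support, convex or not.*

1. **(Monotonic Improvement)** *If $D_{\mathrm{KL}}(q_t\|\pi_{t+1})\le D_{\mathrm{KL}}(q_t\|\pi_t)$, then $J(\pi_{t+1})\ge J(\pi_t)$.*

2. **(Fixed Points)** *The gradient of $D_{\mathrm{KL}}(q_t\|\pi_\theta)$ vanishes at the current parameter if and only if that parameter is a stationary point of $J(\pi_\theta)$.*

On a convex class, with $\tau=1$ and $\tau'=0$, Theorem 1 and Proposition 2 give the last-iterate bound $J^*-J(\pi_T)\le4\log n/T$.

## 4 An Actor-Critic Extension

A critic supplies rewards that change over time, so we first allow iteration $t$ to use an arbitrary $r_t\in[0,1]^n$. Throughout this section $K=2$ and $\beta\le1$ is constant. Set $(\alpha,\iota)=(\beta/2,\,1)$ for raw rewards, and $(\alpha,\iota)=(\tanh(\beta/2),\,0)$ for rounded rewards.

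**Proposition 3.** *Let $z_t=r_t-\langle\pi_t,r_t\rangle$. For every $\pi^*\in\Pi$ and every $z\in[-1,1]^n$ with $\langle\pi^*,z\rangle=0$,*

$$\sum_{t=1}^T\langle\pi^*-\pi_t,r_t\rangle\le\Big(1+e\sum_{t=1}^T\lambda_t\Big)\frac{\log n}{\alpha}+\iota\alpha^2T+\alpha\sum_{t=1}^T\mathbb E_{\pi^*}(z_t-z)^2.$$

Taking $z=0$ and tuning $\alpha$ recovers $O(\sqrt{T\log n})$ regret against arbitrary reward sequences. The bound is smaller when the advantages $z_t$ settle down.

Now consider a finite Markov decision process (MDP) with stochastic transitions, $n$ actions, rewards in $[0,1]$ and discount factor $\gamma<1$. Let $H=1/(1-\gamma)$, and scale the value functions $V^\pi$ and $Q^\pi$ by $1-\gamma$ so that they lie in $[0,1]$. At each state $s$, the policy must belong to a compact convex set $\Pi_s$, and $\pi_1(\cdot|s)$ has full support and satisfies Eq. (1). Let $V^*$ be the optimal value under these constraints.

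The actor applies Eq. (4) at every state, with reward vector $Q^{\pi_t}(s,\cdot)$. This method uses an exact, unregularized critic, whereas the ECAC algorithm of Mei *et al.* [2019] learns a soft one.

**Theorem 3.** *Suppose $\sum_{t\le T}\lambda_t\le1/e$, and let $\mathcal R_T=\max_s\sum_{t\le T}\big(V^*(s)-V^{\pi_t}(s)\big)$.*

1. **(Pairs)** *With raw rewards and $\alpha=\min\{1/(4H),(\log n/T)^{1/3}\}$,*
$$\mathcal R_T\le6H\,T^{1/3}(\log n)^{2/3}+16H^2\log n.$$

2. **(Rounding)** *With rounded rewards and $\alpha=1/(4H)$, $\ \mathcal R_T\le16H^2\log n$.*

Neither bound depends on the number of states or on a distribution mismatch coefficient.

## 5 Related Work

The closest result is Theorem 1 of Mei *et al.* [2019]. Policy mirror descent has since been shown to converge at $O(1/T)$ and linear rates [Agarwal *et al.*, 2021; Cen *et al.*, 2022; Xiao, 2022]. With a KL regularizer, its update corresponds to the mode seeking projection. The two projections agree on the full simplex, but Theorem 2 shows that those rates do not transfer to the mean seeking projection with raw rewards on a general convex class.

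Weights that are affine in the reward go back to Dayan and Hinton [1997]. For unconstrained tabular policies, Štrupl *et al.* [2022] proved global convergence of reward-weighted regression. Brun and Sun [2026] proved an $O(\epsilon^{-1}\log n)$ iteration bound for one-step problems from a uniform start, and an $O(\epsilon^{-p})$ bound for discounted MDPs, with $p>1$ depending on the instance. These works have no projection, entropy bonus or finite group.

Lemma 1 below is a form of the four-point inequality of Csiszár and Tusnády [1984], and the use of a reweighted comparator comes from their analysis of alternating minimization. With rounding, $K=\infty$ and $\tau'=0$, ECPO is such a procedure, so that special case of Theorem 1 follows from their argument. Our contributions are the finite-group bounds, including the $T^{1/3}$ rate, the control of the entropy bonus, the lower bounds and the extension in Section 4.

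The risk seeking effect of exponential weights is well known [Levine, 2018]. Hernandez *et al.* [2026] compute the finite-group softmax weights for binary rewards. They also show that, with three reward levels, the expected update for pairs need not be the gradient of any objective. Part 1 of Theorem 1 holds despite this. Bernoulli rounding was used for Thompson sampling by Agrawal and Goyal [2012], and Russo [2026] uses a reduction to binary rewards to obtain policy improvement from success conditioning.

For pairs with rounding and $\tau'=0$, the lift is $\pi_t(1+\alpha z_t)$. Without projection, this is a Prod update [Cesa-Bianchi *et al.*, 2007; Gaillard *et al.*, 2014], which also underlies softmax policy mirror ascent [Asad *et al.*, 2025]. Proposition 3 is a recentered second-order bound of the Prod type that survives the mean seeking projection. The reduction from MDP regret to regret at individual states follows Even-Dar *et al.* [2009].

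## 6 Conclusion and Future Work

We have determined the optimal regret of ECPO on convex classes, up to absolute constants, for every group size. Pairs improve the dependence on $T$ from $T^{1/2}$ to $T^{1/3}$, and rounding removes it. Like the original theorem, these results count exactly solved projections rather than sampled trajectories. Rounding adds variance to the gradient estimates, so comparing the variants under a fixed sampling budget requires further analysis. We also leave open the optimal dependence on $H$ in Theorem 3.

## A Proofs

Write $J_t=J(\pi_t)$. Let $w_t^0$ denote the weight in Eq. (3) computed with the same $\pi_t$, $\beta$ and $K$, but with $\lambda=0$. We prove the inequalities for weights at finite $K$. They pass to $K=\infty$ by taking limits.

### A.1 Proof of Proposition 1

*Proof.* The $K$ samples are exchangeable, so for every function $f$,

$$\mathbb E\sum_{k}\frac{e^{\omega_k}}{\sum_je^{\omega_j}}f(\rho_k)=\sum_\rho\pi_t(\rho)w_t(\rho)f(\rho).$$

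Take $f=1$, and then $f=-\nabla_\theta\log\pi_\theta$. □

### A.2 Proof of Theorem 1

We need one lemma for the projection and one for the entropy bonus.

**Lemma 1.** *Let $\pi^*\in\Pi$, and let $u$ be a positive function such that $\nu=\pi^*u$ is a probability distribution. Then*

$$\sum_{t=1}^T\mathbb E_\nu\log\frac{w_t}{u}\le\log n.$$

*Proof.* By convexity of $\Pi$, the function $s\mapsto\mathbb E_{q_t}\log\big((1-s)\pi_{t+1}+s\pi^*\big)$ on $[0,1]$ is maximized at $s=0$. Its derivative there is nonpositive, so $\sum_\rho\pi^*(\rho)q_t(\rho)/\pi_{t+1}(\rho)\le1$. Jensen's inequality gives

$$\mathbb E_\nu\log\frac{\pi_tw_t}{u\,\pi_{t+1}}\le\log\sum_\rho\frac{\pi^*(\rho)q_t(\rho)}{\pi_{t+1}(\rho)}\le0.$$

Hence $\mathbb E_\nu\log(w_t/u)\le\mathbb E_\nu\log(\pi_{t+1}/\pi_t)$. The right sides sum to $\mathbb E_\nu\log(\pi_{T+1}/\pi_1)$, which is at most $\log n$ by Eq. (1). □

**Lemma 2.** *For raw or rounded rewards and every $\rho$,*

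$$\log w_t(\rho)\ge\log w_t^0(\rho)-\lambda_te^\beta\log n.$$

*Proof.* Drop the index $t$ and condition on $\rho_1=\rho$. Define

$$s_k=e^{\beta R_k}\in[1,e^\beta],\qquad S=\sum_ks_k,\qquad h_k=\pi(\rho_k)^{-\lambda}-1\ge0.$$

Let $W=Ks_1/S$ and $Y=\sum_{j\ge2}s_jh_j/S$. Then $e^{\omega_k}=s_k(1+h_k)$ and $\mathbb EW=w^0$. Removing the bonus of the first sample can only lower its weight. Thus

$$w\ge\mathbb E\frac{W}{1+Y}\ge\frac{w^0}{1+\mathbb E[WY]/w^0},$$

where the second step is Jensen's inequality under the probability measure with density $W/w^0$.

Fix $j\ge2$. Let $s_j'$ be an independent copy of $s_j$, and put $S'=S-s_j+s_j'$. We have

$$s_jS'=s_j(S-s_j)+s_js_j'\le e^\beta S.$$

Since $S\ge K$, this gives $s_j/S^2\le e^\beta/(KS')$. The variable $Ks_1/S'$ has mean $w^0$ and is independent of $h_j$. Therefore

$$\mathbb E\frac{Ws_jh_j}{S}\le\frac{e^\beta}{K}\,w^0\,\mathbb Eh_j.$$

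By concavity, $\mathbb Eh_j=\sum_{\rho'}\pi(\rho')^{1-\lambda}-1\le n^\lambda-1$. Summing over $j$ and applying Bernoulli's inequality,

$$w^0/w\le1+e^\beta(n^\lambda-1)\le n^{\lambda e^\beta}.\qquad\square$$

Together, the lemmas show that every admissible pair $(\pi^*,u)$ satisfies

$$\sum_{t=1}^T\mathbb E_{\pi^*u}\log\frac{w_t^0}{u}\le\Big(1+e^\beta\sum_{t=1}^T\lambda_t\Big)\log n. \tag{5}$$

Neither lemma requires the reward to be the same at every iteration.

*Proof of Theorem 1.* Let $\pi^*$ be optimal and put $g_t=J^*-J_t\ge0$. Parts 1 and 3 follow from $\mathrm{Reg}_T\le T$ when $T<\log n$. In those parts we may therefore assume $\beta\le1$.

**(Pairs)** Let $\alpha=\beta/2\le1/2$. The identity $2/(1+e^{-x})=1+\tanh(x/2)$ gives

$$w_t^0(\rho)=1+\mathbb E_{\rho'\sim\pi_t}\tanh\big(\alpha(r(\rho)-r(\rho'))\big).$$

Put $v_t=1+\alpha(r-J_t)\in[\frac12,\frac32]$. Since $|\tanh x-x|\le|x|^3/3$ and $\alpha^3\le1/8$,

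$$w_t^0\ge v_t-\frac{\alpha^3}3\ge v_t\Big(1-\frac{2\alpha^3}3\Big)\ge v_te^{-\alpha^3}. \tag{6}$$

Choose $u=1+\alpha(r-J^*)$, which is positive and has mean one under $\pi^*$. Then

$$\log\frac{v_t}u\ge\frac{v_t-u}{v_t}=\frac{\alpha g_t}{v_t}\ge\frac{\beta g_t}3.$$

Substitute into Eq. (5), and use $T\beta^3=\log n$ and $T\lambda\le1/16$:

$$\frac\beta3\,\mathrm{Reg}_T\le\Big(1+\frac e{16}+\frac18\Big)\log n\le\frac43\log n.$$

Thus $\mathrm{Reg}_T\le4\log n/\beta=4T^{1/3}(\log n)^{2/3}$.

**(Rounding)** Let $b=e^\beta-1$. For $i\in\{0,1\}$ and $J\in[0,1]$, define

$$f_i(x)=\frac{K(1+bi)}{K+b(i+x)},\qquad A_i(J)=\mathbb Ef_i(X),\qquad X\sim\mathrm{Bin}(K-1,J).$$

The rounded rewards of the other $K-1$ samples are independent Bernoulli variables with mean $J_t$. Hence

$$w_t^0=rA_1(J_t)+(1-r)A_0(J_t),\qquad JA_1(J)+(1-J)A_0(J)=1. \tag{7}$$

The second identity holds for every $J$, because $K$ exchangeable weights that sum to $K$ each have mean one.

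For $0\le x\le K-2$ we have $i+x+1\le K$, and so

$$f_i(x)-f_i(x+1)=\frac{b\,f_i(x)}{K+b(i+x+1)}\ge\frac{b\,f_i(x)}{K(1+b)}.$$

Let $X'\sim\mathrm{Bin}(K-2,J)$ and $c=(1-1/K)(1-e^{-\beta})$. Differentiating the binomial expectation gives

$$-A_i'(J)=(K-1)\,\mathbb E\big[f_i(X')-f_i(X'+1)\big]\ge c\,\mathbb Ef_i(X')\ge c\,A_i(J).$$

The last step holds because $f_i$ is decreasing and $X$ stochastically dominates $X'$. Integrating from $J_t$ to $J^*$ yields $A_i(J_t)\ge e^{cg_t}A_i(J^*)$.

Choose $u=rA_1(J^*)+(1-r)A_0(J^*)>0$. By Eq. (7), $u$ has mean one under $\pi^*$, and $w_t^0\ge e^{cg_t}u$. The left side of Eq. (5) is therefore at least $c\,\mathrm{Reg}_T$, which proves the general bound. For the stated schedule, $c\ge0.316$ and $1+e\sum_t\lambda_t\le1.23$, so $\mathrm{Reg}_T\le4\log n$.

**(Larger Groups)** Use Jensen's inequality and $e^x\le1+x+x^2$ for $|x|\le1$:

$$\frac1{w_t^0(\rho)}\le\frac1K+\frac{K-1}K\,\mathbb E_{\rho'\sim\pi_t}e^{\beta(r(\rho')-r(\rho))}\le1+\frac{K-1}K\Big(\beta^2-\beta\big(r(\rho)-J_t\big)\Big).$$

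Hence $\mathbb E_{\pi^*}\log w_t^0\ge(1-1/K)(\beta g_t-\beta^2)$. Eq. (5) with $u=1$ gives

$$\mathrm{Reg}_T\le\beta T+2\Big(1+\frac e{16}\Big)\frac{\log n}\beta\le4\sqrt{T\log n}.\qquad\square$$

### A.3 Proof of Theorem 2

The following lemma says that a trajectory which does not gain weight in pairs cannot gain weight in larger groups.

**Lemma 3.** *Let $Z_2,Z_3,\dots$ be independent copies of a positive random variable $Z$ with finitely many values, and let $G_K=\mathbb E\big[K/(1+Z_2+\dots+Z_K)\big]$. If $G_2\le1$, then $G_K\le1$ for all $K\ge3$.*

*Proof.* Let $F(y)=\mathbb Ey^Z$. Since $1/(1+a)=\int_0^1y^a\,dy$,

$$\frac{G_K-1}K=\int_0^1\big(F(y)^{K-1}-y^{K-1}\big)\,dy.$$

The function $s\mapsto e^sF(e^{-s})=\mathbb Ee^{-s(Z-1)}$ is convex and equals one at $s=0$. So there is $y_0\in[0,1]$ with $F(y_0)=y_0$ such that $F(y)\ge y$ on $[0,y_0]$ and $F(y)\le y$ on $[y_0,1]$.

Since $F$ is increasing, $F(y)$ always lies between $y$ and $y_0$. On both intervals, the mean value theorem therefore gives

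$$F(y)^{K-1}-y^{K-1}\le(K-1)\,y_0^{K-2}\big(F(y)-y\big).$$

The right side integrates to $(K-1)y_0^{K-2}(G_2-1)/2\le0$. □

*Proof of Theorem 2.*

**The instance.** Choose $m\in\{1,2,3\}$ so that $3$ divides $n-m$. There are $m$ *safe* trajectories, each with reward $2/3+\epsilon$. The others are *risky*: two thirds of them have reward $1$, and the rest have reward $0$.

For $x\in[0,1]$, let $\pi^x$ spread mass $x$ uniformly over the safe trajectories and mass $1-x$ uniformly over the risky ones. Take $\Pi=\{\pi^x:x\in[0,1]\}$, and write $\pi_t=\pi^{x_t}$. Then $x_1=m/n$ and $J^*-J(\pi^x)=\epsilon(1-x)$. The projection of $q$ onto $\Pi$ preserves its total safe mass. Hence $x_{t+1}=x_tw_t(\rho_0)$, where $\rho_0$ is any safe trajectory.

**The entropy bonus.** At $\pi^x$, the bonus multiplies safe scores relative to risky scores by

$$\kappa=\left(\frac{m(1-x)}{(n-m)x}\right)^{\lambda}.$$

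This multiplies the normalized weight of a safe sample by at most $\max\{1,\kappa\}$. Since $\lambda\le1$ and $m/(n-m)\le4/n$,

$$x_{t+1}\le\max\{x_t,4/n\}\;w_t^0(\rho_0).$$

Suppose that, for some $\Lambda\ge0$ and all permitted parameters,

$$w_t^0(\rho_0)\le e^\Lambda\qquad\text{whenever }x_t\le1/2. \tag{8}$$

By induction, $x_t\le(4/n)e^{(t-1)\Lambda}\le4/\sqrt n\le1/2$ for every $t$ with $(t-1)\Lambda\le\frac12\log n$. Each such iteration contributes at least $\epsilon/2$ to the regret. It remains to establish Eq. (8) in each case.

**(Pairs)** Let $0\le\epsilon\le1/30$. With raw rewards, $w_t^0(\rho_0)$ is the quantity $G_K$ of Lemma 3 for $x=x_t$ and

$$Z=\begin{cases}1&\text{with probability }x,\\ e^{\beta(1/3-\epsilon)}&\text{with probability }2(1-x)/3,\\ e^{-\beta(2/3+\epsilon)}&\text{with probability }(1-x)/3.\end{cases}$$

Denote it by $G_K(\epsilon)$. Comparing denominators shows that

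$$G_K(\epsilon)\le e^{\beta\epsilon}G_K(0). \tag{9}$$

Put $p=\beta(1-3\epsilon)/6\ge0.15\beta$ and $\zeta=9\epsilon/(2-6\epsilon)\le5\epsilon$. Concavity of $\tanh$ on $[0,\infty)$ and the double angle formula give

$$\begin{aligned}G_2(\epsilon)-1&=\frac{1-x}3\Big[\tanh\big(2p(1+\zeta)\big)-2\tanh p\Big]\\&\le\frac{2(1-x)\tanh p}3\left[\frac{1+\zeta}{1+\tanh^2p}-1\right].\end{aligned}$$

If $\beta\ge18\sqrt\epsilon$, then $p^2\ge7\epsilon$, and so

$$\tanh^2p\ge\frac{p^2}{1+p^2}\ge\frac{7\epsilon}{1+7\epsilon}\ge5\epsilon\ge\zeta.$$

In that case $G_2(\epsilon)\le1$. By Lemma 3,

$$G_K(\epsilon)\le1\qquad\text{for all }K\ge2\text{ whenever }\beta\ge18\sqrt\epsilon. \tag{10}$$

In particular, $G_K(0)\le1$ for every $\beta$. For $\beta<18\sqrt\epsilon$, Eq. (9) now gives $G_K(\epsilon)\le e^{18\epsilon^{3/2}}$. Thus Eq. (8) holds with $\Lambda=18\epsilon^{3/2}$.

Take $\epsilon=\frac1{30}(\log n/T)^{2/3}$. Then $T\Lambda\le\frac12\log n$, so $\mathrm{Reg}_T\ge T\epsilon/2=\frac1{60}T^{1/3}(\log n)^{2/3}$.

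**(Rounding)** Take $\epsilon=1/3$, so that safe trajectories have reward $1$. Under any permitted rule, $w_t^0(\rho)$ depends on $\rho$ only through $r(\rho)$. Trajectories of reward $1$ have total probability at least $2/3$, and $\mathbb E_{\pi_t}w_t^0=1$. Therefore $w_t^0(\rho_0)\le3/2$, and Eq. (8) holds with $\Lambda=1/2$. Each of the first $\lceil\log n\rceil\le T$ iterations contributes at least $1/6$.

**(Larger Groups)** We sharpen the bound on $G_K(0)$. For $\epsilon=0$ and $\beta\le1$, put $D=\frac1K\sum_{j=2}^K(Z_j-1)$. Then $|D|\le2\beta/3$, and

$$G_K(0)=\mathbb E\frac1{1+D}=1-\mathbb ED+\mathbb ED^2+O(\beta^3).$$

Here and below, the implied constants are absolute. The risky reward has mean $2/3$ and variance $2/9$, so

$$\mathbb E(Z-1)=\frac{(1-x)\beta^2}9+O(\beta^3),\qquad \mathbb E(Z-1)^2=\frac{2(1-x)\beta^2}9+O(\beta^3).$$

By independence, $\mathbb ED=\frac{K-1}K\mathbb E(Z-1)$ and $\mathbb ED^2=\frac{K-1}{K^2}\mathbb E(Z-1)^2+O(\beta^4)$. Consequently,

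$$G_K(0)=1-\frac{(K-1)(K-2)}{9K^2}(1-x)\beta^2+O(\beta^3).$$

For $K\ge3$ and $x\le1/2$, the coefficient of $-\beta^2$ is at least $1/81$. So there is an absolute $\beta_0\in(0,1]$ such that $G_K(0)\le e^{-\beta^2/100}$ for all $\beta\le\beta_0$.

Take $\epsilon=(\beta_0/18)^2\sqrt{\log n/T}$, so that $\epsilon\le1/30$ and $18\sqrt\epsilon\le\beta_0$. If $\beta\ge\beta_0$, then $G_K(\epsilon)\le1$ by Eq. (10). Otherwise Eq. (9) gives

$$G_K(\epsilon)\le e^{\beta\epsilon-\beta^2/100}\le e^{25\epsilon^2}.$$

Thus Eq. (8) holds with $\Lambda=25\epsilon^2$, and $T\Lambda\le\frac12\log n$. We conclude that $\mathrm{Reg}_T\ge T\epsilon/2$, which is the claim with $c_0=\frac12(\beta_0/18)^2$. □

### A.4 Proof of Proposition 2

*Proof.* In the notation of Appendix A.2, $f_1(x)>f_0(x)$, because

$$(1+b)(K+bx)-(K+b+bx)=b(K-1)+b^2x>0.$$

Hence $\alpha_t=A_1(J_t)-A_0(J_t)$ is positive. At $K=\infty$ it equals $b/(1+bJ_t)>0$. By Eq. (7), $w_t=1+\alpha_t(r-J_t)$.

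**(Monotonic Improvement)** The hypothesis and Jensen's inequality give

$$0\le\mathbb E_{q_t}\log\frac{\pi_{t+1}}{\pi_t}\le\log\mathbb E_{\pi_{t+1}}w_t=\log\big(1+\alpha_t(J_{t+1}-J_t)\big).$$

**(Fixed Points)** At the current parameter,

$$\nabla_\theta D_{\mathrm{KL}}(q_t\|\pi_\theta)=-\sum_\rho w_t(\rho)\nabla_\theta\pi_\theta(\rho)=-\alpha_t\nabla_\theta J(\pi_\theta).\qquad\square$$

### A.5 Proof of Proposition 3

*Proof.* Put $v_t=1+\alpha z_t$ and $u=1+\alpha z$. Both are at least $1/2$, and $u$ has mean one under $\pi^*$.

For raw rewards, Eq. (6) gives $w_t^0\ge v_te^{-\alpha^3}$. For rounded rewards, $R_1-R_2\in\{-1,0,1\}$, so $\tanh(\beta(R_1-R_2)/2)=\alpha(R_1-R_2)$ and $w_t^0=v_t$.

For scalars $u,v\ge1/2$, the function $u\mapsto u\log(u/v)-u+v$ and its derivative vanish at $u=v$, and its second derivative is at most $2$. Hence $u\log(v/u)\ge(v-u)-(v-u)^2$. It follows that

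$$\mathbb E_{\pi^*u}\log\frac{w_t^0}u\ge\alpha\langle\pi^*,z_t-z\rangle-\alpha^2\,\mathbb E_{\pi^*}(z_t-z)^2-\iota\alpha^3.$$

Finally, $\langle\pi^*,z_t-z\rangle=\langle\pi^*-\pi_t,r_t\rangle$. Sum over $t$, apply Eq. (5) with $e^\beta\le e$, and divide by $\alpha$. □

### A.6 Proof of Theorem 3

*Proof.* The Bellman operator that maximizes over $\Pi_s$ at each state is a monotone contraction. A greedy policy $\pi^*$ for its fixed point is therefore optimal in the class at all states simultaneously. Write $Q^*=Q^{\pi^*}$, $V_t=V^{\pi_t}$ and $Q_t=Q^{\pi_t}$. Both choices of $\alpha$ satisfy $\alpha\le1/4$, so $\beta\le1$.

Fix a state $s$. Apply Proposition 3 with $r_t=Q_t(s,\cdot)$ and $z=Q^*(s,\cdot)-V^*(s)$. Then

$$z_t(a)-z(a)=(V^*-V_t)(s)-(Q^*-Q_t)(s,a).$$

Both terms on the right lie in $[0,1]$, so the square of their difference is at most their sum. Also, $(Q^*-Q_t)(s,a)=\gamma\,\mathbb E[(V^*-V_t)(s')\mid s,a]$. Hence $\sum_t(z_t(a)-z(a))^2\le2\mathcal R_T$ for every action $a$.

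Let $\delta_t(s)=\langle\pi^*(\cdot|s)-\pi_t(\cdot|s),Q_t(s,\cdot)\rangle$. We have shown that

$$\sum_{t=1}^T\delta_t(s)\le B+2\alpha\mathcal R_T,\qquad B=\frac{2\log n}\alpha+\iota\alpha^2T.$$

If $P^*$ is the transition matrix of $\pi^*$, the Bellman equations give $V^*-V_t=\delta_t+\gamma P^*(V^*-V_t)$. Summing over $t$ and maximizing over states,

$$\mathcal R_T\le B+2\alpha\mathcal R_T+\gamma\mathcal R_T.$$

Since $2\alpha\le(1-\gamma)/2$, this yields $\mathcal R_T\le2HB$. For rounded rewards, $B=8H\log n$. For raw rewards, $B\le8H\log n+3T^{1/3}(\log n)^{2/3}$. Both claims follow. □
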